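\documentclass{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An M-matrix is positive stable under all nonnegative rank one perturbations if and only if its square is an M-matrix}
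\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A real matrix $A$ is shown to keep its spectrum in the closed right half plane under every nonnegative rank one perturbation $vw^T$ if and only if both $A$ and $A^2$ are M-matrices. For an M-matrix $A$ and a fixed $v\ge0$, stability for all $w\ge0$ is characterized by inequalities that are linear in $v$. For an irreducible singular M-matrix $A$, the positive diagonal matrices $D$ that make all the matrices $D(A+vw^T)$ stable are determined explicitly. The first two results extend to positive $C_0$-semigroups $e^{-tA}$ on Banach spaces ordered by a closed, normal, generating cone. There, stability under all perturbations $v\otimes w$ with $v,w\ge0$ holds exactly when $e^{-tA}/t$ is nonincreasing. For $A=(-\Delta)^\alpha$ on $L^2(\R^d)$ this means $\alpha\le1/2$.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
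Let $H\in\R^{n\times n}$ be nonnegative with spectral radius $\rho(H)$, so that $A=\rho(H)I-H$ is a singular M-matrix. Bierkens and Ran \cite{BR} asked when $A+vw^T$, with $v,w\ge0$, is positive stable or D-stable. They gave several sufficient conditions, and a $6\times6$ example for which stability fails. In the dynamical systems behind this question, $w$ represents a normalization whose form and strength can be chosen freely (Section~\ref{sec:origin}). One would like stability not to depend on this choice.

\begin{problem}\label{prob}
\begin{itemize}
\item[(i)] For which $A$ and $v\ge0$ is $A+vw^T$ positive stable for all $w\ge0$?
\item[(ii)] For which $A$ is $A+vw^T$ positive stable for all $v,w\ge0$?
\item[(iii)] When do these properties survive multiplication by positive diagonal matrices?
\end{itemize}
\end{problem}

We give necessary and sufficient conditions. Question (i) is answered for all M-matrices in Theorem~\ref{thm:region}, which also covers unbounded operators and regions other than half planes. If $A$ is singular and irreducible, strict stability for all nonzero $w\ge0$ is equivalent to
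\[ (A^2+\tau I)^{-1}v>0\quad\mbox{for all }\tau>0 \]
(Theorem~\ref{thm:onesided}). So the vectors $v$ in question form a convex cone, although the set of stable matrices is far from convex.

The answer to (ii), among all real matrices, is that $A$ and $A^2$ must both be M-matrices (Theorem~\ref{thm:square}). For $A=\rho(H)I-H$ this reads
\[ (H^2)_{ij}\le2\rho(H)h_{ij}\quad\mbox{for all }i\ne j. \]
When these inequalities fail, a closed formula tells how far into the left half plane the eigenvalues can be moved (Corollary~\ref{cor:abscissa}). Question (iii) is treated for singular irreducible M-matrices in Corollary~\ref{cor:D}. As a by-product, the D-stability conjectured in \cite{BR} for symmetric $H$ fails for \emph{every} irreducible $H$ of order at least three (Section~\ref{sec:conj}).

In Section~\ref{sec:semigroups} question (ii) is answered for generators of $C_0$-semigroups on ordered Banach spaces. Among self-adjoint operators on $L^2$, the stable ones correspond exactly to the Poisson semigroups subordinated to positive contraction semigroups. This gives sharp criteria for fractional diffusion and for nonlocal dispersal. All our criteria are uniform in $w$; we do not give a test for the D-stability of a single matrix $A+vw^T$.

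Earlier work on this class consists mainly of sufficient conditions and counterexamples. Anehila and Ran \cite{AR} showed that $A+tvw^T$ can be unstable for all large $t$, using the eigenvalue asymptotics of \cite{RW}. The quantity $w^TA^2v$ appears in these asymptotics, and for matrices the necessity of our condition on $A^2$ can also be read off from them. Theorem~\ref{thm:square} says that this obstruction at $t=\infty$ is the only one. The results of \cite{BR} were applied to reinforcement learning in \cite{BWZ}, and an unstable example in that setting was found in \cite{AZ}. Exact criteria for diagonal stability are known for cyclic matrices \cite{ArS} and for certain rank one perturbations of diagonal matrices \cite{SM}; see \cite{Ku} for a survey of D-stability.

In the language of control theory, the condition in Theorem~\ref{thm:region} says that certain transfer functions are negative imaginary \cite{LP}. That such a phase condition is sufficient is the classical Nyquist argument, and the main work lies in proving that it is necessary. The converse results of \cite{KZL} concern robustness against classes of dynamical systems, whereas here only static nonnegative gains are available.

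\subsection{Notation and definitions}
Inequalities between vectors or matrices are entrywise, $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\one=e_1+\dots+e_n$. We write $\sigma(B)$ for the spectrum of $B$, $\rho(B)$ for its spectral radius, and $B+s$ for $B+sI$. As in \cite{BR}, $B$ is \emph{positive stable} if $\sigma(B)$ lies in the closed right half plane, and \emph{strictly positive stable} if it lies in the open one. A matrix $B$ is \emph{D-stable} if $DB$ is strictly positive stable for all positive diagonal $D$.

A \emph{Z-matrix} is a real matrix with nonpositive off-diagonal entries. An \emph{M-matrix} is a matrix $\gamma I-H$ with $H\ge0$ and $\gamma\ge\rho(H)$. We use the following facts from \cite[Chapter 6]{BP}.
\begin{itemize}
\item A real matrix $B$ is an M-matrix if and only if $(B+\lambda)^{-1}$ exists and is nonnegative for all $\lambda>0$. (The sign pattern of $B$ follows by expanding at $\lambda=\infty$.)
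\item A Z-matrix with a nonnegative inverse is an M-matrix. Limits of M-matrices are M-matrices, and so are products $DB$ of a positive diagonal matrix and an M-matrix.
\item For a singular irreducible M-matrix (we always assume $n\ge2$ in this case) zero is an algebraically simple eigenvalue, with left and right eigenvectors $z_\ell,z_r>0$. All other eigenvalues have positive real part.
\end{itemize}

By an \emph{ordered Banach space} we mean a real Banach space $X$ with a closed convex cone $X_+$ that is generating ($X=X_+-X_+$) and normal ($0\le x\le y$ implies $\|x\|\le c\|y\|$ for a fixed $c$). Examples are $\R^n$ with any proper cone, and all Banach lattices. For a bounded functional $w$ and a bounded operator $S$, we write $w\ge0$ if $w$ is nonnegative on $X_+$, and $S\ge0$ if $SX_+\subset X_+$. By the Hahn--Banach theorem, $x\ge0$ if and only if $\langle w,x\rangle\ge0$ for all $w\ge0$. Spectra refer to the complexification. We use two standard facts \cite{BaR,Sch}: if $S\ge0$ then $\rho(S)\in\sigma(S)$, and if $0\le S\le S'$ then $\|S\|\le c'\|S'\|$, with $c'$ depending only on $X$.

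We write $v\otimes w$ for the operator $x\mapsto\langle w,x\rangle v$. A closed operator $B$ on $X$ is called an \emph{M-operator} if $(B+\lambda)^{-1}$ exists and $(B+\lambda)^{-1}\ge0$ for all $\lambda>0$. Throughout,
\[ R(s)=(A+s)^{-1}. \]

\subsection{Origin of the problem: normalized iterations with unequal rates}
\label{sec:origin}
Let $H\ge0$ be irreducible, $A=\rho(H)I-H$, and let $C$ be a positive diagonal matrix of update rates. A Perron vector of $H$ may be sought by means of
\begin{equation}\label{eq:flow}
\dot x=C\bigl(H-\ell(x)I\bigr)x,
\end{equation}
where $\ell$ is a smooth scalar function. The system considered in \cite{BR} is the case $\ell(x)=\log|x|$, written in polar coordinates. At a Perron vector $z$ with $\ell(z)=\rho(H)$, the Jacobian of~\eqref{eq:flow} is $-C(A+zw^T)$, where $w=\nabla\ell(z)$. Similarly, the mean dynamics of differential temporal difference learning are governed by $C(I-P+\eta\one\one^T)$, with $P$ stochastic and $\eta>0$ a tuning parameter \cite{BWZ}. In both cases the M-matrix and the left factor of the perturbation are imposed by the problem, while the right factor is a design choice. We return to these systems in Appendix~\ref{app}.

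\subsection{General observations}
The first observation is the usual rank one formula, cf.\ \cite[Lemma 2.9]{BR}.

\begin{observation}\label{obs:rankone}
Suppose $A+s$ is invertible. Then $A+v\otimes w+s$ is invertible unless $\langle w,R(s)v\rangle=-1$, in which case $-s$ is an eigenvalue of $A+v\otimes w$. Hence $A+t\,v\otimes w+s$ is invertible for all $t>0$ if and only if $\langle w,R(s)v\rangle\notin(-\infty,0)$.
\end{observation}

\begin{proof}
We have $A+v\otimes w+s=\bigl(I+(v\otimes w)R(s)\bigr)(A+s)$. The first factor is invertible if $\langle w,R(s)v\rangle\ne-1$, and otherwise it annihilates $v\neq0$.
\end{proof}

\begin{observation}\label{obs:M}
An M-operator $B$ is positive stable, and $\rho((B+\lambda)^{-1})\le1/\lambda$ for $\lambda>0$.
\end{observation}

\begin{proof}
The spectral radius of $(B+\lambda)^{-1}$ is a spectral value. So it is zero, or it equals $1/(\mu_0+\lambda)$ for a real $\mu_0\in\sigma(B)$, and then $\mu_0\ge0$. This gives the bound. It follows that $|\mu+\lambda|\ge\lambda$ for all $\mu\in\sigma(B)$ and $\lambda>0$, so $\Re\mu\ge0$.
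\end{proof}

\begin{lemma}\label{lem:crossing}
Let $A$ be a singular irreducible M-matrix and let $v,w\ge0$ be nonzero. Then $A+tvw^T$ is strictly positive stable for all $t>0$ if and only if $w^TR(\i\omega)v\notin(-\infty,0)$ for all $\omega>0$.
\end{lemma}

\begin{proof}
Since $z_\ell^Tv>0$ and $w^Tz_r>0$, the matrix $A+tvw^T$ is nonsingular for all $t>0$ and strictly positive stable for small $t>0$, by \cite[Lemmas 1.4 and 2.11]{BR}. By continuity of the eigenvalues, it is strictly positive stable for all $t>0$ exactly when it never has a nonzero imaginary eigenvalue. Now apply Observation~\ref{obs:rankone}.
\end{proof}

\section{Regions free of spectrum}
\label{sec:region}
In this section $U\subset\C$ is open, connected and symmetric in the real axis, and $U\cap\R=(a,\infty)$ for some $a\in\R$. The main example is the open right half plane. Shifted half planes correspond to decay rates, and sectors to damping ratios.

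\begin{theorem}\label{thm:region}
Let $A$ be a closed operator on an ordered Banach space. Suppose that $A+s$ is invertible for all $s\in U$, and that $R(\lambda)\ge0$ for all $\lambda>a$. For $v\ge0$ the following are equivalent:
\begin{itemize}
\item[(i)] $A+v\otimes w+s$ is invertible for all $s\in U$ and all $w\ge0$;
\item[(ii)] $R(s)R(\bar s)v\ge0$ for all $s\in U$.
\end{itemize}
In particular, if $A$ is an M-operator, then $A+v\otimes w$ is positive stable for all $w\ge0$ if and only if
\[ \bigl((A+\varepsilon)^2+\tau\bigr)^{-1}v\ge0\quad\mbox{for all }\varepsilon>0,\ \tau\ge0, \]
and the vectors $v\ge0$ with this property form a closed convex cone.
\end{theorem}

Condition (i) says that the functions $s\mapsto\langle w,R(s)v\rangle$ avoid a half line. Condition (ii) says that on the upper half of $U$ they avoid an entire half plane. For a single function the second property is much stronger, as $2+e^{-s}$ shows. The two become equivalent because this family of functions is closed under divided differences. We need two lemmas.

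Let $\mathcal H$ be the space of holomorphic functions $f$ on $U$ with $f(\bar s)=\overline{f(s)}$, with the topology of locally uniform convergence. Let $\mathcal N$ consist of those $f\in\mathcal H$ that take no value in $(-\infty,0)$. For $f\in\mathcal H$ and $\lambda>a$ put
\[ (\Delta_\lambda f)(s)=\frac{f(s)-f(\lambda)}{\lambda-s},\qquad q(f,s)=\frac{f(s)-f(\bar s)}{\bar s-s}=-\frac{\Im f(s)}{\Im s}, \]
where $(\Delta_\lambda f)(\lambda)=q(f,\lambda)=-f'(\lambda)$. By Cauchy's formula, $\Delta_\lambda:\mathcal H\to\mathcal H$ and $q:\mathcal H\times U\to\R$ are continuous. Fix $\lambda_0>a$.

\begin{lemma}\label{lem:N}
\begin{itemize}
\item[(i)] A function in $\mathcal N$ that is not identically zero has no zeros.
\item[(ii)] $\mathcal N$ is closed in $\mathcal H$.
\item[(iii)] The set $\{f\in\mathcal N:f(\lambda_0)=1\}$ is compact.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the open mapping theorem. A nonconstant limit of functions in $\mathcal N$ lies in $\mathcal N$ by Hurwitz's theorem, and a constant limit is nonnegative, as is seen at $\lambda_0$. This proves (ii).

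For $f$ as in (iii), the principal root $\sqrt f$ has positive real part. So $(\sqrt f-1)/(\sqrt f+1)$ maps $U$ into the open unit disc and vanishes at $\lambda_0$. By Montel's theorem and the maximum principle, every sequence of such maps has a subsequence converging locally uniformly to a map into the open disc. The corresponding functions $f$ then converge as well, and (ii) applies.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\mathcal G$ be the set of all $g\in\mathcal H$ such that $\Delta_{\lambda_1}\cdots\Delta_{\lambda_k}g\in\mathcal N$ for all $k\ge1$ and all $\lambda_1,\dots,\lambda_k>a$. Then $q(g,s)\ge0$ for all $g\in\mathcal G$ and $s\in U$.
\end{lemma}

\begin{proof}
The set $\mathcal G$ is closed. It is invariant under each $\Delta_\lambda$, under multiplication by positive numbers, and under addition of real constants. If $g\in\mathcal G$ is not constant, then $\Delta_\lambda g$ is a nonzero element of $\mathcal N$, so that by Lemma~\ref{lem:N} (i)
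\begin{equation}\label{eq:decreasing}
-g'(\lambda)=(\Delta_\lambda g)(\lambda)>0\quad\mbox{for all }\lambda>a.
\end{equation}
Hence every nonconstant element of $\mathcal G$ is, up to an additive constant, a positive multiple of an element of
\[ \mathcal K=\{g\in\mathcal G:\ g(\lambda_0)=0,\ g'(\lambda_0)=-1\}. \]
This set contains the function $\lambda_0-s$. For $g\in\mathcal K$ we have $g(s)=(\lambda_0-s)(\Delta_{\lambda_0}g)(s)$, and $\Delta_{\lambda_0}g$ lies in the set of Lemma~\ref{lem:N} (iii). Therefore $\mathcal K$ is compact, and
\[ m(s)=\min_{g\in\mathcal K}q(g,s) \]
is continuous on $U$, with $m(\lambda_0)=1$. As $U$ is connected, it suffices to show that $m$ has no zero.

Suppose $m(s_0)=0$. Then $q(h,s_0)\ge0$ for all $h\in\mathcal G$, and $q(g,s_0)=0$ for some $g\in\mathcal K$. By~\eqref{eq:decreasing}, $s_0$ is not real, and $q(g,s_0)=0$ means that $g(s_0)$ is real. Taking $h=\Delta_\lambda g$, we obtain
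\[ 0\le q(\Delta_\lambda g,s_0)=\frac{g(\lambda)-g(s_0)}{|\lambda-s_0|^2}\quad\mbox{for all }\lambda>a. \]
So $g$ is decreasing on $(a,\infty)$ and bounded below by $g(s_0)$. Let $L\ge g(s_0)$ be its limit at infinity. As $\lambda\to\infty$,
\[ \lambda(\Delta_\lambda g)(s)=\frac{\lambda}{\lambda-s}\bigl(g(s)-g(\lambda)\bigr)\longrightarrow g(s)-L \]
locally uniformly, and thus $g-L\in\mathcal N$ by Lemma~\ref{lem:N} (ii). This function is not constant, so by Lemma~\ref{lem:N} (i) it takes no value in $(-\infty,0]$. This contradicts $g(s_0)-L\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
For $w\ge0$ let $f_w(s)=\langle w,R(s)v\rangle$. The resolvent identity gives
\[ \Delta_\lambda f_w=f_{w\circ R(\lambda)},\qquad q(f_w,s)=\langle w,R(s)R(\bar s)v\rangle. \]
By Observation~\ref{obs:rankone}, (i) holds if and only if $f_w\in\mathcal N$ for all $w\ge0$. In that case all $f_w$ belong to $\mathcal G$, because $w\circ R(\lambda)\ge0$. Lemma~\ref{lem:key} then yields (ii).

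Conversely, assume (ii) and suppose that $f_w(s)<0$ for some $w\ge0$ and $s\in U$. Since $f_w\ge0$ on $(a,\infty)$, the point $s$ is not real and $f_w$ is not constant. We may assume $\Im s>0$. By the open mapping theorem, $\Im f_w$ is positive at points arbitrarily close to $s$, which contradicts (ii).

For the last statement take for $U$ the open right half plane, which is allowed by Observation~\ref{obs:M}, and write $s=\varepsilon\pm\i\sqrt\tau$.
\end{proof}

\section{Matrix case}
\label{sec:matrix}
We now take $X=\R^n$ with the entrywise order. The following theorem solves Problem~\ref{prob} (ii). No sign pattern or irreducibility is assumed.

\begin{theorem}\label{thm:square}
For $A\in\R^{n\times n}$ the following are equivalent:
\begin{itemize}
\item[(i)] $A+vw^T$ is positive stable for all $v,w>0$;
\item[(ii)] $A$ and $A^2$ are M-matrices;
\item[(iii)] $A$ is an M-matrix and $A^2$ is a Z-matrix.
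\end{itemize}
If these conditions hold and $A$ is singular and irreducible, then $A+vw^T$ is strictly positive stable for all nonzero $v,w\ge0$.
\end{theorem}

\begin{proof}
Assume (i). By continuity it holds for all $v,w\ge0$. Taking $v=0$ shows that $A$ is positive stable, and Observation~\ref{obs:rankone} shows that $R(\lambda)\ge0$ for $\lambda>0$. So $A$ is an M-matrix. By Theorem~\ref{thm:region}, $(A+\varepsilon)^2$ is an M-matrix for every $\varepsilon>0$, and (ii) follows by letting $\varepsilon\to0$.

Clearly (ii) implies (iii). Under (iii), $(A+\varepsilon)^2=A^2+2\varepsilon A+\varepsilon^2$ is a Z-matrix with nonnegative inverse $R(\varepsilon)^2$, hence a nonsingular M-matrix. Theorem~\ref{thm:region} now gives (i).

Finally let $A$ be singular and irreducible and assume (ii). The entries of $N(\tau)=(A^2+\tau)^{-1}$ are nonnegative rational functions of $\tau>0$, and they are nonincreasing because $N'=-N^2$. An entry with a zero would therefore vanish identically. This is impossible, since
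\begin{equation}\label{eq:projection}
\tau(A^2+\tau)^{-1}\longrightarrow\frac{z_rz_\ell^T}{z_\ell^Tz_r}>0\quad\mbox{as }\tau\to0.
\end{equation}
Hence $\Im w^TR(\i\omega)v=-\omega\,w^TN(\omega^2)v<0$ for $\omega>0$, and Lemma~\ref{lem:crossing} applies.
\end{proof}

\begin{remark}
There are many such matrices. By a theorem of Alefeld and Schneider \cite{AlS}, every singular irreducible M-matrix has a square root that is an M-matrix. Another example is $A=I-H$ with $H$ stochastic and $\max_kh_{kj}\le2\min_kh_{kj}$ for each $j$, since then $H^2\le2H$.
\end{remark}

\begin{corollary}\label{cor:abscissa}
Let $H\ge0$ be of order $n\ge2$ and let $A=\rho(H)I-H$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$,
\[ \inf_{v,w>0}\ \min\bigl\{\Re\mu:\mu\in\sigma(A+vw^T)\bigr\}=\min\left\{0,\ \rho(H)-\max_{i\ne j}\frac{(H^2)_{ij}}{2h_{ij}}\right\}. \]
\end{corollary}

\begin{proof}
Let $\beta\in\R$. By Theorem~\ref{thm:square}, the left-hand side is at least $\beta$ if and only if $A-\beta$ is an M-matrix and $(A-\beta)^2$ is a Z-matrix. This means that $\beta\le0$ and $(H^2)_{ij}\le2(\rho(H)-\beta)h_{ij}$ for all $i\ne j$.
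\end{proof}

For the $6\times6$ matrix of \cite[Example 2.15]{BR}, an eigenvalue with real part $-0.0093$ was found numerically. In that example $\rho(H)=1$, and the maximum is attained at $h_{16}=1$, $(H^2)_{16}=4.15$. So the exact infimum is $-1.075$.

For singular irreducible M-matrices, Theorem~\ref{thm:region} has a strict version, in which only perturbations of a single column need to be tested.

\begin{theorem}\label{thm:onesided}
Let $A$ be a singular irreducible M-matrix and let $v\ge0$ be nonzero. The following are equivalent:
\begin{itemize}
\item[(i)] $A+vw^T$ is strictly positive stable for all nonzero $w\ge0$;
\item[(ii)] $A+tve_j^T$ is strictly positive stable for all $t>0$ and $j=1,\dots,n$;
\item[(iii)] $(A^2+\tau)^{-1}v>0$ for all $\tau>0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\omega>0$ put $\xi(\omega)=(A^2+\omega^2)^{-1}v$, so that $R(\i\omega)v=A\xi(\omega)-\i\omega\xi(\omega)$. By Lemma~\ref{lem:crossing}, (iii) implies (i), and (i) trivially implies (ii).

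Suppose (iii) fails. The limit~\eqref{eq:projection} holds for every singular irreducible M-matrix, so $\xi(\omega)>0$ for small $\omega$. Hence there is an $\omega>0$ for which $\xi=\xi(\omega)$ is nonnegative and has a zero entry. Since $\xi\ne0$ and $A$ is irreducible, there are $j,k$ with $\xi_j=0$, $\xi_k>0$ and $a_{jk}<0$. Then
\[ e_j^TR(\i\omega)v=\sum_{l\ne j}a_{jl}\xi_l<0, \]
and (ii) fails by Lemma~\ref{lem:crossing}.
\end{proof}

Since $\det(A^2+\tau)>0$, condition (iii) asks that the $n$ entries of $\operatorname{adj}(A^2+\tau)v$ be positive for $\tau>0$. These are polynomials of degree less than $n$, so the condition can be decided by Sturm's theorem. It always holds for $v=z_r$, which is the case $Av=0$ of \cite[Theorem 2.7 (ii)]{BR}.

\begin{example}
Let $n=3$ and $A=I-S$, where $(Sx)_i=x_{i+1}$ with indices modulo 3. The $i$-th entry of $\operatorname{adj}(A^2+\tau)v$ is $v_i\tau^2+(2v_i+2v_{i+1}-v_{i+2})\tau+3(v_1+v_2+v_3)$. Thus for $v>0$, the matrix $A+vw^T$ is strictly positive stable for all nonzero $w\ge0$ if and only if
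\[ v_{i+2}<2v_i+2v_{i+1}+2\sqrt{3v_i(v_1+v_2+v_3)},\quad i=1,2,3. \]
\end{example}

We turn to Problem~\ref{prob} (iii).

\begin{corollary}\label{cor:D}
Let $A=\rho(H)I-H$ with $H\ge0$ irreducible. Below, $D$ denotes a positive diagonal matrix with diagonal entries $d_1,\dots,d_n$.
\begin{itemize}
\item[(i)] Let $v\ge0$ be nonzero. Then $A+vw^T$ is D-stable for all nonzero $w\ge0$ if and only if $A+tve_j^T$ is D-stable for all $t>0$ and all $j$, if and only if
\[ (ADA+D^{-1})^{-1}v>0\quad\mbox{for all }D. \]
In particular, the set of these vectors $v$ is convex.
\item[(ii)] For a given $D$, the matrix $D(A+vw^T)$ is strictly positive stable for all $v,w>0$ if and only if
\begin{equation}\label{eq:polyhedral}
\sum_{k\ne i,j}h_{ik}d_kh_{kj}\le h_{ij}(a_{ii}d_i+a_{jj}d_j)\quad\mbox{for all }i\ne j.
\end{equation}
Otherwise it has an eigenvalue with negative real part for some $v,w>0$.
\item[(iii)] Let $\kappa\ge1$. Then~\eqref{eq:polyhedral} holds for all $D$ with $\max_id_i\le\kappa\min_id_i$ if and only if
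\[ \kappa\le\kappa(A):=\min_{i\ne j}\frac{h_{ij}(a_{ii}+a_{jj})}{\sum_{k\ne i,j}h_{ik}h_{kj}}, \]
where a fraction with denominator zero is read as $\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The matrix $DA$ is a singular irreducible M-matrix, and $D(A+vw^T)=DA+(Dv)w^T$.
\begin{itemize}
\item[(i)] Apply Theorem~\ref{thm:onesided}, using $((DA)^2+\tau)^{-1}Dv=(ADA+\tau D^{-1})^{-1}v$. Replacing $D$ by $\sqrt\tau D$ removes the parameter $\tau$.
\item[(ii)] The inequalities~\eqref{eq:polyhedral} say that $ADA$, or equivalently $(DA)^2$, is a Z-matrix. Apply Theorem~\ref{thm:square}.
\item[(iii)] Normalize so that $1\le d_k\le\kappa$ for all $k$. The worst case for the pair $(i,j)$ is $d_i=d_j=1$ and $d_k=\kappa$ for $k\ne i,j$.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Let $A=I-\one\pi^T$, where $\pi>0$ is a probability vector and $n\ge3$. If $\pi$ is uniform, then $\kappa(A)=2(n-1)/(n-2)$.

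For any $\pi$, the set in Corollary~\ref{cor:D} (i) contains all $v>0$ with $\Var v<4(\pi^Tv)\min_jv_j$, where variances and covariances refer to $\pi$. To see this, let $x=(DA+\i\omega)^{-1}Dv$ and $m=\pi^Tx$, so that $(1+\i\omega/d_j)x_j=v_j+m$. Multiplying by $\pi_j\bar x_j$, summing over $j$ and taking real parts gives
\[ (\pi^Tv)\Re m=\Var x-\Re\Cov(v,x)\ge-\tfrac14\Var v. \]
Hence $\Re(v_j+m)>0$, so $x_j\notin(-\infty,0)$. By Lemma~\ref{lem:crossing}, all matrices $A+tve_j^T$ are D-stable.
\end{example}

\subsection{The conjectures of Bierkens and Ran}
\label{sec:conj}
Conjecture 2.16 of \cite{BR} asserts that $\rho(H)I-H+vw^T$ is D-stable for all $v,w>0$ if $H\ge0$ is symmetric and $\rho(H)$ is simple. Conjecture 2.17 asserts that $A+tvw^T$ is strictly positive stable for large $t$, and was disproved by examples in \cite{AR}. We can now say for which irreducible $H$ each assertion holds.

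\begin{proposition}
Let $A=\rho(H)I-H$ with $H\ge0$ irreducible of order $n\ge2$.
\begin{itemize}
\item[(i)] $A+vw^T$ is D-stable for all $v,w>0$ if and only if $n=2$.
\item[(ii)] $A^2$ is an M-matrix if and only if, for each pair of nonzero $v,w\ge0$, the matrix $A+tvw^T$ is strictly positive stable for all sufficiently large $t$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $n=2$ we have $\kappa(A)=\infty$. For $n\ge3$ there are distinct $i,k,j$ with $h_{ik}h_{kj}>0$. This is clear if all off-diagonal entries are positive. Otherwise, take the first two arcs of a shortest path from $i$ to $l$ in the graph of $H$, where $i\ne l$ and $h_{il}=0$. Hence $\kappa(A)<\infty$. In both cases the claim follows from Corollary~\ref{cor:D}.

(ii) If $A^2$ is an M-matrix, apply Theorem~\ref{thm:square}. If not, then $c=(A^2)_{ij}>0$ for some $i\ne j$, and we argue as in \cite{AR,RW}. Near infinity,
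\[ f(s):=e_i^TR(s)e_j=h_{ij}s^{-2}+cs^{-3}+O(s^{-4}). \]
If $h_{ij}>0$, then $f=h_{ij}\zeta^{-2}$ for a local coordinate $\zeta=s-c/(2h_{ij})+O(1/s)$, and we take $\zeta=\i\sqrt{th_{ij}}$. If $h_{ij}=0$, then $f=c\zeta^{-3}$ for a local coordinate $\zeta=s+O(1)$, and we take $\zeta=(tc)^{1/3}e^{\i\pi/3}$. For all large $t$ this gives a solution of $tf(s)=-1$ with $\Re s>0$. So $A+te_je_i^T$ is not positive stable.
\end{proof}

\section{Positive semigroups}
\label{sec:semigroups}
For unbounded operators the sign pattern of $A^2$ is no longer a reliable guide. For instance, the square of the Laplacian is a local operator, so it has no off-diagonal part, and yet it is not an M-operator. The equivalence of (i) and (ii) in Theorem~\ref{thm:square} does survive, and it can be expressed directly in terms of the semigroup.

\begin{theorem}\label{thm:semigroup}
Let $-A$ generate a $C_0$-semigroup $T(t)$ on an ordered Banach space. The following are equivalent:
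\begin{itemize}
\item[(i)] $A+v\otimes w$ is positive stable for all $v\ge0$ and $w\ge0$;
\item[(ii)] $A$ and $A^2$ are M-operators;
\item[(iii)] $A$ is an M-operator and $\lambda R(\lambda)^2\le2R(\lambda)$ for all $\lambda>0$;
\item[(iv)] $0\le T(t)/t\le T(r)/r$ whenever $0<r\le t$.
\end{itemize}
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:square}, (i) implies that $A$ is an M-operator. For an M-operator, Theorem~\ref{thm:region} shows that (i) is equivalent to
\begin{equation}\label{eq:P}
\bigl((A+\varepsilon)^2+\tau\bigr)^{-1}\ge0\quad\mbox{for all }\varepsilon>0,\ \tau\ge0.
\end{equation}
We use the Yosida approximations $A_\lambda=\lambda-\lambda^2R(\lambda)$. As $\lambda\to\infty$ we have $\|R(\lambda)\|\to0$, and $e^{-tA_\lambda}\to T(t)$ strongly \cite[Section 1.5]{Pa}.

\emph{Proof of (i) $\Rightarrow$ (ii):}
By~\eqref{eq:P}, $(A+\varepsilon)^2$ is an M-operator. Observation~\ref{obs:M} and the spectral mapping theorem for polynomials give $\Re(\mu+\varepsilon)^2\ge0$ for all $\mu\in\sigma(A)$ and $\varepsilon>0$. Hence $\Re\mu^2\ge0$, so that $\sigma(A)$ contains no nonzero imaginary number. For $\tau>0$ we may therefore let $\varepsilon\to0$ in~\eqref{eq:P}, which gives $(A^2+\tau)^{-1}\ge0$.

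\emph{Proof of (ii) $\Rightarrow$ (i):}
Fix $\varepsilon>0$ and $\tau\ge0$, and put $c=\varepsilon^2+\tau$. The operator $P=A^2+2\varepsilon A+c$ is invertible, because $A$ is positive stable. On the domain of $A^2$ define
\[ P_\lambda=A^2+2\varepsilon A_\lambda+c=(I-Q)(A^2+c+2\varepsilon\lambda),\qquad Q=2\varepsilon\lambda^2R(\lambda)(A^2+c+2\varepsilon\lambda)^{-1}. \]
Here $Q\ge0$. The two resolvents in $Q$ commute, so Observation~\ref{obs:M} gives $\rho(Q)\le2\varepsilon\lambda/(c+2\varepsilon\lambda)<1$. By the Neumann series, $P_\lambda^{-1}\ge0$. On the other hand $A-A_\lambda=R(\lambda)A^2$ on the domain of $A^2$, so that
\[ P_\lambda=\bigl(I-2\varepsilon R(\lambda)A^2P^{-1}\bigr)P. \]
Since $A^2P^{-1}$ is bounded, $P_\lambda^{-1}\to P^{-1}$ in norm as $\lambda\to\infty$. This proves~\eqref{eq:P}.

\emph{Proof of (i) $\Rightarrow$ (iii):}
Let $v,w\ge0$ and $f(s)=\langle w,R(s)v\rangle$. Unless $f$ is identically zero, Observation~\ref{obs:rankone} and Lemma~\ref{lem:N} (i) show that $F=\sqrt f$ maps the open right half plane into itself. The Schwarz--Pick lemma gives $|F'(\lambda)|\le F(\lambda)/\lambda$ for $\lambda>0$. Thus $-\lambda f'(\lambda)\le2f(\lambda)$. Since $R'=-R^2$, this is (iii).

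\emph{Proof that (iii) implies (i) and (iv):}
For $\lambda,\varepsilon>0$ let $B=A_\lambda+\varepsilon$. By Observation~\ref{obs:M}, $\Re\mu\ge\varepsilon$ for all $\mu\in\sigma(B)$. Moreover
\[ B^2=(\lambda+\varepsilon)^2-K,\qquad K=\lambda^3\bigl(2R(\lambda)-\lambda R(\lambda)^2\bigr)+2\varepsilon\lambda^2R(\lambda)\ge0. \]
As $\rho(K)\in\sigma(K)$, the real number $(\lambda+\varepsilon)^2-\rho(K)$ equals $\mu^2$ for some $\mu\in\sigma(B)$. This $\mu$ must be real, so $(\lambda+\varepsilon)^2-\rho(K)\ge\varepsilon^2$. It follows that $e^{-uB^2}=e^{-u(\lambda+\varepsilon)^2}e^{uK}$ is positive for $u\ge0$ and decays exponentially in norm, and that $\sigma(B)$ lies in the sector $|\arg\mu|<\pi/4$.

Integrating $e^{-u\tau}e^{-uB^2}$ over $u>0$ gives $(B^2+\tau)^{-1}\ge0$ for $\tau\ge0$. With $s=\varepsilon+\i\sqrt\tau$, this operator equals $(A_\lambda+s)^{-1}(A_\lambda+\bar s)^{-1}$, and
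\[ (A_\lambda+s)^{-1}=\frac1{\lambda+s}+\frac{\lambda^2}{(\lambda+s)^2}R\Bigl(\frac{\lambda s}{\lambda+s}\Bigr)\longrightarrow R(s)\quad\mbox{as }\lambda\to\infty. \]
This proves~\eqref{eq:P}, and hence (i). Next, the classical subordination formula
\begin{equation}\label{eq:subordination}
\frac{e^{-t\mu}}t=\frac1{\sqrt{4\pi}}\int_0^\infty u^{-3/2}e^{-t^2/(4u)}e^{-u\mu^2}\,du,\quad t>0,
\end{equation}
converges locally uniformly on $|\arg\mu|<\pi/4$. By the holomorphic functional calculus it holds with $B$ in place of $\mu$. The right-hand side is then positive and nonincreasing in $t$. Letting $\varepsilon\to0$ and then $\lambda\to\infty$ gives (iv).

\emph{Proof of (iv) $\Rightarrow$ (iii):}
For $t\ge1$ we have $0\le T(t)\le tT(1)$, so $\|T(t)\|=O(t)$. Thus $R(\lambda)=\int_0^\infty e^{-\lambda t}T(t)\,dt\ge0$ for all $\lambda>0$, as a strong integral. Furthermore
\[ \lambda^2R(\lambda)=\int_0^\infty ue^{-u}\,\frac{T(u/\lambda)}{u/\lambda}\,du \]
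is nondecreasing in $\lambda$. Its derivative is $2\lambda R(\lambda)-\lambda^2R(\lambda)^2$, which gives (iii).
\end{proof}

It is known that a nonlocal negative feedback can make the heat equation oscillate \cite{GM}. Theorem~\ref{thm:semigroup} tells which kinds of diffusion cannot be destabilized by any bounded feedback of the form $-v\otimes w$ with $v,w\ge0$.

\begin{corollary}\label{cor:diffusion}
In each of the following cases, $A+v\otimes w$ is positive stable for all nonnegative $v,w\in L^2$ if and only if the stated condition holds.
\begin{itemize}
\item[(i)] For $A$ self-adjoint and positive semidefinite on an $L^2$ space: $e^{-tA^2}$ preserves positivity for all $t\geq0$.
\item[(ii)] For $A=(-\Delta)^\alpha$ on $L^2(\R^d)$, where $\alpha>0$: $\alpha\le1/2$.
\item[(iii)] For $Au=u-J*u$ on $L^2(\R^d)$, where $J$ is a probability density: $J*J\le2J$ almost everywhere. This never holds if $\int|x|J(x)\,dx<\infty$.
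\end{itemize}
\end{corollary}

\begin{proof}
(i) A $C_0$-semigroup is positive if and only if the resolvent of its generator is positive for large real arguments. So the condition is necessary by Theorem~\ref{thm:semigroup} (ii). It is sufficient by Theorem~\ref{thm:semigroup} (iv), since the spectral theorem allows us to substitute $A$ for $\mu$ in~\eqref{eq:subordination}.

(ii) The operator $e^{-tA^2}$ is the Fourier multiplier $e^{-t|\xi|^{4\alpha}}$. It is a classical fact from the theory of stable laws that this function is positive definite if and only if $4\alpha\le2$.

(iii) By the Neumann series, $A$ is an M-operator. We have $A^2u=u-k*u$, where $k=2J-J*J$ has integral one. If $k\ge0$, then $A^2$ is an M-operator as well. Conversely, for large $\lambda$ the operator $(\lambda+1)^2(A^2+\lambda)^{-1}$ is convolution with $(\lambda+1)\delta_0+k_\lambda$, where $k_\lambda\to k$ in $L^1$. Its positivity forces $k_\lambda\ge0$, and so $k\ge0$. Finally, Carlen, Jauslin, Lieb and Loss \cite[Theorem 2]{CJLL} proved that if $f\in L^1(\R^d)$ satisfies $f\ge f*f$ and $\int f=1/2$, then $\int|x|f(x)\,dx=\infty$. Apply this to $f=J/2$.
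\end{proof}

\begin{example}
Other cones give information on matrices too. Let $A\in\R^{n\times n}$ be symmetric positive semidefinite with $Az=0$, $z\ne0$. For $\lambda>0$, both $\lambda(A+\lambda)^{-1}$ and $\lambda(A^2+\lambda)^{-1}$ fix $z$ and act as contractions on $z^\perp$. So they preserve the circular cone of half angle $\theta\in(0,\pi/2)$ around $z$, whose dual has half angle $\pi/2-\theta$. By Theorem~\ref{thm:semigroup}, $A+vw^T$ is positive stable whenever $\angle(v,z)+\angle(w,z)<\pi/2$. In contrast to \cite[Theorem 2.7 (vi)]{BR}, the size of the perturbation is not restricted.
\end{example}

\section{Conclusion}
M-matrices are the matrices that acquire no negative eigenvalue under any nonnegative rank one perturbation. We have shown that those whose square is again an M-matrix are the ones that acquire no eigenvalue with negative real part, and that the same holds for semigroup generators on ordered Banach spaces. For a singular irreducible M-matrix, requiring stability for all $w$ leads to a convex set of vectors $v$, and requiring it for all $v$ and $w$ leads to a polyhedral set of diagonal scalings.

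\appendix
\section{Details on the dynamical systems}
\label{app}
By Theorem~\ref{thm:onesided}, a Perron vector $z$ is an exponentially stable equilibrium of~\eqref{eq:flow} for every smooth $\ell$ with $\ell(z)=\rho(H)$ and $0\ne\nabla\ell(z)\ge0$ if and only if
\begin{equation}\label{eq:rates}
(ACA+\tau C^{-1})^{-1}z>0\quad\mbox{for all }\tau>0.
\end{equation}
In particular this holds if $C$ satisfies~\eqref{eq:polyhedral}. This is a local statement. When the normalization enters additively, as in temporal difference learning, the same criterion gives global convergence, also for nonlinear normalizations. The proof uses Popov's frequency domain method \cite{Po}.

\begin{proposition}\label{prop:global}
Let $A$ be a singular irreducible M-matrix, let $v$ satisfy the conditions of Theorem~\ref{thm:onesided}, and let $w\ge0$ be nonzero. Let $\varphi:\R\to\R$ be locally Lipschitz and nondecreasing, with $y\varphi(y)>0$ for $y\ne0$. Then every solution of $\dot x=-Ax-\varphi(w^Tx)v$ exists for all $t\ge0$ and tends to zero.
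\end{proposition}

\begin{proof}
Put $y=w^Tx$, $u=-\varphi(y)$, $k(t)=w^Te^{-tA}v$ and $y_0(t)=w^Te^{-tA}x(0)$. All derivatives of $k$ and $y_0$ of positive order decay exponentially, and
\begin{equation}\label{eq:volterra}
\dot y(t)=\dot y_0(t)+k(0)u(t)+\int_0^t\dot k(t-r)u(r)\,dr.
\end{equation}
The Fourier transform of $k(0)\delta_0+\dot k\,1_{(0,\infty)}$ is $\i\omega\,w^TR(\i\omega)v$, with real part $p(\omega)=\omega^2w^T(A^2+\omega^2)^{-1}v$. This rational function is positive on $\R$, at $\omega=0$ by~\eqref{eq:projection}. Hence $p(\omega)\ge c(1+\omega^2)^{-m}$ for some $c,m>0$.

For $T$ in the interval of existence, let $u_T=u\,1_{[0,T]}$ and $Q(T)=\frac1{2\pi}\int p|\widehat{u_T}|^2\,d\omega$. Let $\Phi(y)=\int_0^y\varphi\ge0$. Multiplying~\eqref{eq:volterra} by $u$, integrating and using Parseval's identity, we find
\[ \Phi(y(T))+Q(T)=\Phi(y(0))-\int_0^Tu\,\dot y_0\,dt. \]
The function $\dot y_0$ on $[0,\infty)$ extends to a Schwartz function on $\R$. By Parseval's identity and the Cauchy--Schwarz inequality, the last integral is therefore at most a constant times $Q(T)^{1/2}$ in modulus. So $Q(T)$ and $\Phi(y(T))$ are bounded uniformly in $T$. Since $\Phi(y)\to\infty$ as $|y|\to\infty$, both $y$ and $u$ are bounded, and the solution is global. By~\eqref{eq:volterra}, $\dot y$ is bounded, so $u$ is Lipschitz on $[0,\infty)$.

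Extend $u$ by zero to $t<0$, and let $\chi$ be a smooth mollifier with compact support. Then $\|\chi*u_T\|_2^2$ is at most a constant times $Q(T)$, so $\chi*u\in L^2$ by Fatou's lemma. Being uniformly continuous, $\chi*u$ tends to zero at infinity. As $u$ is Lipschitz, such functions approximate $u$ uniformly on $[1,\infty)$. Hence $u(t)\to0$, and so $y(t)\to0$.

Finally write $x=\gamma z_r+x_1$ with $x_1$ in the range of $A$. On this range $e^{-tA}$ decays exponentially, so $u\to0$ gives $x_1\to0$. Then $\gamma\,w^Tz_r=y-w^Tx_1\to0$ as well.
\end{proof}

\begin{remark}
Let $P$ be an irreducible stochastic matrix, $r\in\R^n$, $w\ge0$ nonzero, and let $\psi$ be a locally Lipschitz increasing bijection of $\R$. The system $\dot x=C(r+Px-x-\psi(w^Tx)\one)$ has a unique equilibrium. By Proposition~\ref{prop:global}, all solutions converge to it if~\eqref{eq:rates} holds with $A=I-P$ and $z=\one$. If~\eqref{eq:rates} fails, then by Theorem~\ref{thm:onesided} convergence already fails for some linear $\psi$ and some $w=e_j$.
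\end{remark}

\begin{thebibliography}{99}

\bibitem{AlS} G. Alefeld and N. Schneider. On square roots of M-matrices. \emph{Linear Algebra Appl.} 42 (1982), 119--132.

\bibitem{AR} B. Anehila and A.C.M. Ran. A note on a conjecture concerning rank one perturbations of singular M-matrices. arXiv:2007.11453.

\bibitem{AZ} D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

\bibitem{ArS} M. Arcak and E.D. Sontag. Diagonal stability of a class of cyclic systems and its connection with the secant criterion. \emph{Automatica} 42 (2006), 1531--1537.

\bibitem{BaR} C.J.K. Batty and D.W. Robinson. Positive one-parameter semigroups on ordered Banach spaces. \emph{Acta Appl. Math.} 2 (1984), 221--296.

\bibitem{BP} A. Berman and R.J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia, 1994.

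\bibitem{BR} J. Bierkens and A.C.M. Ran. A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable? \emph{Linear Algebra Appl.} 457 (2014), 191--208.

\bibitem{BWZ} E. Blaser, J. Wang and S. Zhang. Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. AISTATS 2026; arXiv:2602.16629.

\bibitem{CJLL} E.A. Carlen, I. Jauslin, E.H. Lieb and M.P. Loss. On the convolution inequality $f\ge f\star f$. \emph{Int. Math. Res. Not.} (2021); arXiv:2002.04184.

\bibitem{GM} P. Guidotti and S. Merino. Hopf bifurcation in a scalar reaction diffusion equation. \emph{J. Differential Equations} 140 (1997), 209--222.

\bibitem{KZL} S.Z. Khong, D. Zhao and A. Lanzon. Converse negative imaginary theorems. arXiv:2306.02016.

\bibitem{Ku} O.Y. Kushel. Unifying matrix stability concepts with a view to applications. \emph{SIAM Review} 61 (2019), 643--729.

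\bibitem{LP} A. Lanzon and I.R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control} 53 (2008), 1042--1046.

\bibitem{Pa} A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, New York, 1983.

\bibitem{Po} V.M. Popov. Absolute stability of nonlinear systems of automatic control. \emph{Automation and Remote Control} 22 (1961), 857--875.

\bibitem{RW} A.C.M. Ran and M. Wojtylak. Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices. \emph{Complex Anal. Oper. Theory} 15 (2021), article 44.

\bibitem{Sch} H.H. Schaefer. \emph{Topological Vector Spaces}. Springer, New York, 1971. Chapter V and Appendix, Section 2.

\bibitem{SM} J.W. Simpson-Porco and N. Monshizadeh. Diagonal stability of systems with rank-1 interconnections and application to automatic generation control in power systems. arXiv:2105.09912.

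\end{thebibliography}

\end{document}
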